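# Existence and rigidity for quantile correlation regression with bivariate outcomes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantile correlation regression fits a separate linear model, at each pair of quantile levels, to a transformed measure of dependence between two outcomes. This specification does not ensure that the modeled values come from one joint distribution. We study the covariate values at which they do, for smooth links and arbitrary coefficient functions. Suppose first that a covariate ranges over the real line and the quantile levels fill a square centered at the medians. Its effect must then be zero under the Fisher link, and constant across quantiles under the log odds ratio and tetrachoric links. Among odd transformations of the log odds ratio, a varying effect is possible if and only if the odds ratio has bounded elasticity with respect to the linear predictor. Suppose next that the covariates range over a polytope and the levels fill a rectangle. Every link then has an explicit index $k\in\{0,1,2\}$ such that checking the faces of dimension at most $k$ is sufficient, and no smaller closed set is. The three links above have index 2. For them, with one or two covariates, any closed subset of the polytope can be exactly the part on which the model exists.

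## 1 Introduction

The dependence between two outcomes, such as the birth weights of twins, often differs between the center and the tails of their distribution. One way to describe this is to dichotomize each outcome at a quantile and correlate the two indicators. The resulting function of two quantile levels was studied by Ledwina (2015) and Ćmiel and Ledwina (2020).

Several regression models let covariates act on a local measure of this kind. Zhang and Peng (2026) call the measure the quantile correlation coefficient and model its Fisher transform linearly. Li, Cheng and Fine (2014) model a quantile-specific odds ratio, a continuous counterpart of the global odds ratio of Dale (1986). Chernozhukov et al. (2025) model a local Gaussian correlation, indexed by outcome thresholds instead of quantile levels. The attraction of these models is that the coefficients may vary with the levels.

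However, values specified one pair of levels at a time need not belong to any distribution. For example, a nonzero constant quantile correlation on the whole unit square, which is used in scenario S1 of Zhang and Peng (2026), belongs to no copula (Ćmiel and Ledwina, 2020, Proposition 1). We therefore ask: *at which covariate values can such a regression define a joint distribution, and what does this require of the covariate effects?*

The closest earlier answers concern quantile crossing for a single outcome. There the constraints are linear in the covariates, so it suffices to check the vertices of a covariate polytope (Bondell, Reich and Wang, 2010). Yang and Tokdar (2017) parametrize the noncrossing models over any bounded convex region. Quantile lines that cross nowhere on the real line must be parallel. For contingency tables, marginal logistic parameters are known to restrict one another (Bergsma and Rudas, 2002; Qaqish and Ivanova, 2006), and Enea and Lovison (2014) report that fits with category-dependent effects often fail. To our knowledge, the set of admissible covariate values has not been described for the quantile-indexed bivariate models.

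Our first contribution concerns unbounded covariates, with levels in a square centered at the medians. If a covariate ranges over the real line, the Fisher link permits no effect, and the log odds ratio and tetrachoric links permit only a constant effect. Unlike parallelism in linear quantile regression, this rigidity can be removed by changing the link. Among odd transformations of the log odds ratio we find the exact condition for doing so.

Our second contribution concerns covariates in a polytope, with levels in a rectangle. Vertices suffice only for links that are affine in the copula. Every other smooth link requires either the edges or the two-dimensional faces, and a differential inequality decides which. Higher-dimensional faces are never needed, whatever the number of covariates. This conclusion is similar in form to the edge theorem for stable polynomials (Bartlett, Hollot and Huang, 1988), which we do not use.

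Section 2 sets up the model. Sections 3 and 4 treat unbounded and bounded covariates, and Section 5 concludes. All proofs are in the supplementary material at the end.

## 2 Statistical Model and Compatibility

### 2.1 Links

Write $\tau=(u,v)$, $W(\tau)=\max(u+v-1,0)$ and $M(\tau)=\min(u,v)$. A *link* is a $C^\infty$ function $\ell(\tau,c)$, defined for $\tau\in(0,1)^2$ and $W(\tau)<c<M(\tau)$, with $\ell_c>0$. Subscripts $u,v,c,\eta$ denote partial derivatives. Let $\Psi(\tau,\cdot)$ be the inverse of $\ell(\tau,\cdot)$.

Let $C_z$ be the copula of two continuous outcomes given covariates $z\in\mathbb R^p$. The regression model is

$$
\ell\{\tau,C_z(\tau)\}=\eta_z(\tau):=\gamma_0(\tau)+\sum_{j=1}^p z_j\gamma_j(\tau),\qquad \tau\in\mathbb D. \tag{1}
$$

The domain $\mathbb D$ is a *rectangle* $I\times J$ or a *diagonal segment* $\{(t,t):t\in I\}$, where $I,J\subset(0,1)$ are intervals with nonempty interior. No regularity of $\gamma=(\gamma_0,\ldots,\gamma_p)$ is assumed. Three links are of particular interest.

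- The *Fisher link* of Zhang and Peng (2026) is $\operatorname{artanh}q$, where $q=(c-uv)/\sqrt{u(1-u)v(1-v)}$ is the quantile correlation coefficient.
- The *log odds ratio link* is $L=\log\{\pi_{11}\pi_{00}/(\pi_{10}\pi_{01})\}$, where $\pi_{11}=c$, $\pi_{10}=u-c$, $\pi_{01}=v-c$ and $\pi_{00}=1-u-v+c$.
- The *tetrachoric link* is $\operatorname{artanh}\rho$, where the Gaussian copula with correlation $\rho$ takes the value $c$ at $\tau$.

### 2.2 Compatible covariate values

Call $z$ *compatible* if some copula $C_z$, with $W<C_z<M$ on $\mathbb D$, satisfies (1). Let $V(\gamma)$ be the set of compatible values. The marginal models play no role, because any copula can be combined with any margins. We use the following standard criterion.

**Proposition 1.**

(i) *A function $F$ on a rectangle is the restriction of a copula if and only if $W\le F\le M$, $F$ is nondecreasing and 1-Lipschitz in each variable, and $F$ is 2-increasing.*

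(ii) *A function $\delta$ on $I$ is the restriction of $t\mapsto C(t,t)$ for some copula $C$ if and only if it is nondecreasing and 2-Lipschitz, and $\max(2t-1,0)\le\delta(t)\le t$.*

### 2.3 Numerical illustration

Take the Fisher link, one covariate, and the diagonal segment with $I=[0.45,0.55]$. Let $q_1,q_2$ be the quantile correlations at its two ends. The probability that the larger of the two ranks falls in $(0.45,0.55]$ is $0.1-0.2475(q_1-q_2)$.

| $z$ | $q_1$ | $q_2$ | Probability |
|---|---|---|---|
| $0$ | $5/13$ | $0$ | $0.0048$ |
| $1/2$ | $11/13$ | $1/3$ | $-0.0269$ |
| $1$ | $63/65$ | $3/5$ | $0.0086$ |

The first and last rows come from copulas, by linear interpolation of $\delta$ and Proposition 1(ii). Model (1) then forces the middle row. Thus $V(\gamma)$ need not be convex.

## 3 Unbounded Covariates

For a direction $e\in\mathbb R^p$, call $b=\sum_{j=1}^p e_j\gamma_j$ the *effect* in that direction.

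### 3.1 General restrictions

**Theorem 2.** *Let $\mathbb D$ be a rectangle or a diagonal segment.*

(i) *(Constant sign). For any link, if $V(\gamma)$ contains a half-line with direction $e$, then $b>0$ on $\mathbb D$, $b<0$ on $\mathbb D$, or $b\equiv0$.*

(ii) *(Common shape). For any link, if $V(\gamma)=\mathbb R^p$, then $\gamma_1,\ldots,\gamma_p$ are constant multiples of one function.*

(iii) *(No effect). For the Fisher link, $b\equiv0$ if $\mathbb D$ is a rectangle and $V(\gamma)$ contains a half-line with direction $e$. The same holds if $\mathbb D$ is a diagonal segment and $V(\gamma)$ contains a line with direction $e$.*

**Remark 1.** Zhang and Peng (2026) assume bounded covariates for their asymptotic theory. Part (iii) shows that on a rectangle their model already needs this restriction in order to express any effect.

### 3.2 Rigid links

In the rest of this section, $\mathbb D=I\times I$ with $I$ symmetric about $1/2$. Consider the following conditions.

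**(C1)** (Symmetry). $\ell(v,u,c)=\ell(u,v,c)$ and $\ell(u,1-v,u-c)=-\ell(u,v,c)$.

**(C2)** (Boundary growth). For all $u<v$ there is a sequence $c_n\uparrow u$ along which $\ell\to\infty$ and $(|\ell_u+\ell_c|+|\ell_v|)/\ell\to0$.

Condition (C1) says that the link is unchanged by exchanging the outcomes and changes sign when one outcome is reversed. Condition (C2) says that, near perfect dependence, the link is much larger than its derivatives parallel to the boundary $c=u$.

**Theorem 3.** *Under (C1) and (C2), the following statements hold.*

(i) *(Half-line). If $V(\gamma)$ contains a half-line with direction $e$ and $b>0$, then $b(t,t)$ is constant. Moreover, $b$ is nondecreasing as $\tau$ moves horizontally or vertically away from the diagonal.*

(ii) *(Line). If $V(\gamma)$ contains a line with direction $e$, then $b$ is constant on $\mathbb D$.*

*The log odds ratio and tetrachoric links satisfy (C1) and (C2).*

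**Remark 2.** Constant effects are realized by the Plackett (1965) and Gaussian families. For these two links, with the model imposed on the square and a covariate ranging over the real line, the hypothesis of a constant effect is therefore a consequence of the model. Part (i) has no analogue in linear quantile regression, where a location-scale model gives varying slopes on a half-line.

### 3.3 Links that allow varying effects

The next result gives a convex family of log odds ratio surfaces that is invariant under adding constants.

**Proposition 4.** *Let $g\in C^2\{(0,1)^2\}$ satisfy $|g_u|\le4$, $|g_v|\le4$ and $g_{uv}\ge-1$. Then $g=L\{\tau,C(\tau)\}$ for some copula $C$.*

Now let $H$ be an odd $C^\infty$ bijection of $\mathbb R$ with $H'>0$. Take $\ell=H^{-1}(L)$, so that the odds ratio is $\exp H(\eta_z)$. Put

$$
K_1=\sup_{\eta>0}\eta H'(\eta),\qquad K_2=\sup_{\eta>0}\eta^2|H''(\eta)|.
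$$

The quantity $\eta H'(\eta)$ is the elasticity of the odds ratio with respect to the linear predictor.

**Theorem 5.** *Let $p=1$ and $\ell=H^{-1}(L)$.*

(i) *(Exact threshold). There exists $\gamma$ with $V(\gamma)=\mathbb R$ and $\gamma_1$ nonconstant on $\mathbb D$ if and only if $K_1<\infty$.*

(ii) *(Admissible effects). Suppose $K_1,K_2<\infty$, and let $\lambda\in C^2\{(0,1)^2\}$ satisfy*

$$
K_1\max(|\lambda_u|,|\lambda_v|)\le4,\qquad K_1|\lambda_{uv}|+(K_1+K_2)|\lambda_u\lambda_v|\le1.
$$

*Then $\gamma=(0,e^\lambda)$ has $V(\gamma)=\mathbb R$.*

**Example 1.** The link $\ell=\sinh L$ is half the difference between the odds ratio and its reciprocal. It has $K_1=K_2=1$. Hence $\eta_z=z\exp\{2(u+v)/3\}$ defines a copula on the whole unit square for every real $z$. Its effect varies along the diagonal, which Theorem 3 forbids for the link $L$ even on a half-line.

## 4 Bounded Covariates

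### 4.1 The index of a link

Let $\mathbb D$ be a rectangle. Wherever $\ell_{cc}\ne0$, define

$$
\Lambda(\tau,c,\alpha_1,\alpha_2)=(\partial_u+\alpha_1\partial_c)(\partial_v+\alpha_2\partial_c)\left(-\frac{\ell_c}{\ell_{cc}}\right).
$$

The *index* $k$ of the link on $\mathbb D$ is

- $0$ if $\ell_{cc}\equiv0$ for $\tau\in\mathbb D$;
- $2$ if $\Lambda<0$ for some $\tau\in\mathbb D$, some $c$ and some $\alpha_1,\alpha_2\in[0,1]$;
- $1$ otherwise.

Thus the untransformed quantile correlation has index 0. The link $\log c$ has index 1, since $-\ell_c/\ell_{cc}=c$.

**Proposition 6.** *If $\ell_{cc}(\tau,\cdot)$ has a simple zero for some $\tau\in\mathbb D$, the index is 2. This is the case for the Fisher, log odds ratio and tetrachoric links on every rectangle.*

### 4.2 Where compatibility must be checked

Let $\mathcal Z\subset\mathbb R^p$ be a compact convex polytope with nonempty interior. Let $\mathcal Z^{(k)}$ be the union of its faces of dimension at most $k$, so that $\mathcal Z^{(k)}=\mathcal Z$ when $p\le k$.

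**Theorem 7.** *Let the link have index $k$ on a rectangle $\mathbb D$.*

(i) *(Sufficiency). For every $\gamma$, if $\mathcal Z^{(k)}\subset V(\gamma)$, then $\mathcal Z\subset V(\gamma)$.*

(ii) *(Sharpness). For every closed $S\subset\mathcal Z$ there is a $C^\infty$ function $\gamma$ such that $S\subset V(\gamma)$ and no point of $\mathcal Z^{(k)}\setminus S$ belongs to $V(\gamma)$.*

*On a diagonal segment, (i) holds with $k=1$ for every link, and (ii) holds with $k=1$ for the Fisher link.*

**Remark 3.** For links of index 2 there is a change between two and three covariates. If $p\le2$, then $V(\gamma)\cap\mathcal Z$ can be any closed subset of $\mathcal Z$. For instance, the model can exist at the observed covariate values and nowhere else in their convex hull. If $p\ge3$, compatibility on the boundary of $\mathcal Z$ forces compatibility inside.

**Remark 4.** Let $\mathcal Z$ be the convex hull of the design points. For any link and any $p$, it suffices to check the triangles spanned by triples of design points. On a diagonal segment, it suffices to check the segments joining pairs.

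## 5 Conclusion

The link in a quantile-specific dependence regression determines which covariate effects can exist and where a specification must be checked. Our results concern the model itself, and we have not studied estimation under the compatibility constraints. The examples in Theorem 7(ii) perturb a copula whose density, or on a diagonal segment whose diagonal slope, touches zero. They do not indicate how often incompatibility occurs in fitted models. A full description of the possible sets $V(\gamma)\cap\mathcal Z$ for $p>k\ge1$ remains open.

## Supplementary Material: Proofs

If $z\in V(\gamma)$, then $\eta_z=\ell(\tau,C_z)$ is locally Lipschitz on $\mathbb D$. We use repeatedly that a locally Lipschitz function on a convex set is nondecreasing in a variable if the corresponding partial derivative is nonnegative almost everywhere.

### A.1 Proof of Proposition 1

Necessity is immediate from the definition of a copula.

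For sufficiency in (i), adjoin 0 and 1 to $I$ and $J$, and assign the boundary values of a copula. Every rectangle of the enlarged domain splits into rectangles inside $\mathbb D$, strips reaching one side of the unit square, and corner rectangles. Their masses are nonnegative by, respectively, the 2-increasing property, the monotonicity and Lipschitz conditions, and $W\le F\le M$. So $F$ is a subcopula, and it extends to a copula by bilinear interpolation (Nelsen, 2006, Lemma 2.3.5).

In (ii), extend $\delta$ continuously to the closure of $I$, and then linearly to $\delta(0)=0$ and $\delta(1)=1$. The extension is nondecreasing, 2-Lipschitz and at most $t$. For such a function, $\min[u,v,\{\delta(u)+\delta(v)\}/2]$ is a copula with diagonal $\delta$ (Fredricks and Nelsen, 1997). ∎

### A.2 Proof of Theorem 2

(i) Along the half-line write the predictor as $a+tb$, $t\ge0$, and the copula as $C_t$. As $t\to\infty$, $C_t$ converges on $\mathbb D$ to $M$ where $b>0$, to $W$ where $b<0$, and to $C_0$ where $b=0$. The limit is Lipschitz. The functions $W<C_0<M$ are continuous, so the three sets are closed in $\mathbb D$. Since $\mathbb D$ is connected, one of them is all of $\mathbb D$.

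(ii) Fix $\tau_0\in\mathbb D$. If $e$ is orthogonal to $(\gamma_1,\ldots,\gamma_p)(\tau_0)$, then $b\equiv0$ by (i). Hence every vector $(\gamma_1,\ldots,\gamma_p)(\tau)$ is a multiple of the one at $\tau_0$.

(iii) The value of $q$ at $c=M(\tau)$ is less than 1 unless $u=v$. Its value at $c=W(\tau)$ exceeds $-1$ unless $u+v=1$. A rectangle therefore contains a point where the link is bounded, and a diagonal segment contains a point where it is bounded below. Under the respective hypotheses $b$ vanishes at that point, and (i) applies. ∎

### A.3 Proof of Theorem 3

Use the notation of A.2. Both $a$ and $b$ are locally Lipschitz.

*Step 1: monotonicity.* Let $\tau$ be an interior point with $u<v$ at which $a$ and $b$ are differentiable. Differentiate $\ell(\tau,C_t)=a+tb$. Since the partial derivatives of $C_t$ lie in $[0,1]$,

$$
a_v+tb_v\ge\ell_v,\qquad a_u+tb_u\le\ell_u+\ell_c,
$$

where the right sides are evaluated at $(\tau,C_t(\tau))$. Take $t_n=\{\ell(\tau,c_n)-a(\tau)\}/b(\tau)$, so that $t_n\to\infty$ and $C_{t_n}(\tau)=c_n$. Dividing by $t_n$ and using (C2) gives $b_v\ge0\ge b_u$. By (C1), the same argument applies to the transposed copulas. Thus, almost everywhere,

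$$
(v-u)b_v\ge0,\qquad (u-v)b_u\ge0. \tag{2}
$$

This proves the monotonicity in (i).

*Step 2: the diagonal.* Fix an interior point $s$ of $I$. For small $h>0$ put

$$
\Delta_hf=f(s,s)+f(s+h,s+h)-f(s,s+h)-f(s+h,s).
$$

By Step 1, each off-diagonal value of $b$ in this expression is at least as large as both diagonal values. Therefore

$$
-\Delta_hb\ge|b(s+h,s+h)-b(s,s)|.
$$

Fix $t>0$ and expand $\ell$ about $(s,s,C_t(s,s))$. Since $C_t$ is Lipschitz and 2-increasing,

$$
\Delta_h(a+tb)=\ell_c\,\Delta_hC_t+O(h^2)\ge-A_th^2
$$

for some constant $A_t$. Also $|\Delta_ha|\le Ah$, with $A$ independent of $t$. Consequently

$$
\limsup_{h\downarrow0}\frac{|b(s+h,s+h)-b(s,s)|}{h}\le\frac At.
$$

Let $t\to\infty$. The locally Lipschitz function $s\mapsto b(s,s)$ has right derivative zero at every interior point, so it is constant. This proves (i).

*Step 3: a line.* By Theorem 2(i), reversing $e$ if necessary, we may assume $b>0$. For $t\ge0$, the copula $u-C_{-t}(u,1-v)$ has predictor $-a(u,1-v)+tb(u,1-v)$, by (C1). Applying (2) to it gives, almost everywhere,

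$$
(u+v-1)b_v\ge0,\qquad (u+v-1)b_u\ge0. \tag{3}
$$

The two diagonals cut $\mathbb D$ into four triangles. In the left and right triangles, $v-u$ and $u+v-1$ have opposite signs. There (2) and (3) give $b_v=0$, so $b(u,v)=b(u,u)$. In the other two triangles, they give $b_u=0$, so $b(u,v)=b(v,v)$. By Step 2, $b$ is constant.

*Step 4: the two links.* Both satisfy (C1) by their definitions. For the log odds ratio,

$$
L_u+L_c=\pi_{11}^{-1}+\pi_{01}^{-1},\qquad L_v=-\pi_{00}^{-1}-\pi_{01}^{-1}. \tag{4}
$$

These stay bounded as $c\uparrow u<v$, while $L\to\infty$.

For the tetrachoric link, let $\Phi$ and $\varphi$ be the standard normal distribution function and density. Put $x=\Phi^{-1}(u)$, $y=\Phi^{-1}(v)$, $\rho=\tanh\eta$ and $r=\sqrt{1-\rho^2}$. Then

$$
\Psi_v=\Phi\Big(\frac{x-\rho y}{r}\Big),\qquad 1-\Psi_u=\Phi\Big(\frac{\rho x-y}{r}\Big),
$$

$$
\Psi_\eta=r\varphi(y)\varphi\Big(\frac{x-\rho y}{r}\Big)=r\varphi(x)\varphi\Big(\frac{\rho x-y}{r}\Big). \tag{5}
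$$

We have $\ell_v=-\Psi_v/\Psi_\eta$ and $\ell_u+\ell_c=(1-\Psi_u)/\Psi_\eta$. For $x<y$, the bound $\Phi(-s)\le\varphi(s)/s$, $s>0$, shows that both stay bounded as $\rho\to1$. This gives (C2). ∎

### A.4 Proofs of Proposition 4 and Theorem 5

Since $L(\tau,\cdot)$ is onto $\mathbb R$, the equation $L(\tau,C)=g$ defines a $C^2$ function with $W<C<M$. Differentiating, with $L_c=\sum_{i,j}\pi_{ij}^{-1}$, gives

$$
L_cC_u=\pi_{00}^{-1}+\pi_{10}^{-1}+g_u,\qquad L_c(1-C_u)=\pi_{11}^{-1}+\pi_{01}^{-1}-g_u.
$$

Two positive numbers with sum at most 1 have reciprocals summing to at least 4. Hence $0\le C_u\le1$, and likewise $0\le C_v\le1$. A second differentiation gives

$$
L_cC_{uv}=g_{uv}+\frac{C_uC_v}{\pi_{11}^2}+\frac{(1-C_u)C_v}{\pi_{10}^2}+\frac{C_u(1-C_v)}{\pi_{01}^2}+\frac{(1-C_u)(1-C_v)}{\pi_{00}^2}.
$$

The numerators are nonnegative and sum to 1, and every $\pi_{ij}$ is at most 1. So $L_cC_{uv}\ge g_{uv}+1\ge0$. Proposition 1 now gives Proposition 4.

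For Theorem 5, the link satisfies (C1) because $H$ is odd. At the point where $\ell=\eta>0$,

$$
\frac{|\ell_u+\ell_c|+|\ell_v|}{\ell}=\frac{|L_u+L_c|+|L_v|}{\eta H'(\eta)}.
$$

If $K_1=\infty$, the denominator diverges along some sequence $\eta_n\to\infty$. By (4), condition (C2) holds, and Theorem 3(ii) forces $\gamma_1$ to be constant.

If $K_1<\infty$, take $\eta=ze^\lambda$ and $g=H(\eta)$. Then

$$
g_u=\eta H'\lambda_u,\qquad g_v=\eta H'\lambda_v,\qquad g_{uv}=\eta H'\lambda_{uv}+(\eta H'+\eta^2H'')\lambda_u\lambda_v.
$$

For $\lambda=4u/K_1$, Proposition 4 applies for every real $z$, which completes (i). It also applies for every real $z$ under the hypotheses of (ii). ∎

### A.5 Proof of Proposition 6

Put $\omega=-\ell_{cc}/\ell_c$, $X=\partial_u+\alpha_1\partial_c$ and $Y=\partial_v+\alpha_2\partial_c$. At the simple zero, $\omega_c\ne0$. We can therefore choose $\alpha_1,\alpha_2\in[0,1]$ so that $X\omega$ and $Y\omega$ are both nonzero there. Then

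$$
\Lambda=\frac{2(X\omega)(Y\omega)-\omega\,XY\omega}{\omega^3}
$$

changes sign as $c$ crosses the zero, so the index is 2.

For the Fisher link, $\ell_{cc}$ is a positive multiple of $q$ and has a simple zero at $c=uv$. For the log odds ratio, $L_{ccc}=2\sum_{i,j}\pi_{ij}^{-3}>0$, and $L_{cc}$ runs from $-\infty$ to $\infty$. For the tetrachoric link, (5) gives

$$
\log\Psi_\eta=\text{const}-\log\cosh\eta-\tfrac18\{(x-y)^2e^{2\eta}+(x+y)^2e^{-2\eta}\}.
$$

This function has a strictly negative second derivative and tends to $-\infty$ at both ends. Hence $\Psi_{\eta\eta}$ has a simple zero, and so does $\ell_{cc}=-\Psi_{\eta\eta}/\Psi_\eta^3$. ∎

### A.6 Two lemmas

For smooth $\eta$, the function $C=\Psi(\tau,\eta)$ satisfies

$$
C_{uv}=\Psi_\eta\,\mathcal F[\eta],\qquad \mathcal F[\eta]=\eta_{uv}+G(\tau,\eta,\eta_u,\eta_v), \tag{6}
$$

where

$$
G=\frac{\Psi_{uv}+\Psi_{u\eta}\eta_v+\Psi_{v\eta}\eta_u+\Psi_{\eta\eta}\eta_u\eta_v}{\Psi_\eta}.
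$$

At fixed $\tau$, the triple $(\eta,\eta_u,\eta_v)$ corresponds bijectively to $(c,\alpha_1,\alpha_2)=(C,C_u,C_v)$. Let $n_+$ be the number of positive eigenvalues of the Hessian of $G$ in $(\eta,\eta_u,\eta_v)$.

**Lemma A.1.** *If $\ell_{cc}=0$, then $n_+\le1$. If $\ell_{cc}\ne0$, then $n_+=2$ when $\Lambda<0$, and $n_+=1$ otherwise.*

*Proof.* If $\ell_{cc}=0$, then $\Psi_{\eta\eta}=0$. The Hessian has a zero $2\times2$ diagonal block, so $n_+\le1$.

Otherwise, regard $P=C_{uv}$ as a function of the four numbers $(\eta,\eta_u,\eta_v,\eta_{uv})$. Choose $\eta_{uv}=-G$, so that $P=0$. Identify a direction in $\mathbb R^4$ with the derivatives $(h,h_u,h_v,h_{uv})$ of a function $h$ at $\tau$. The first and second differentials of $P$ are

$$
dP(h)=\partial_u\partial_v(\Psi_\eta h),\qquad B(h,\tilde h)=\partial_u\partial_v(\Psi_{\eta\eta}h\tilde h),
$$

where $\Psi_\eta$ and $\Psi_{\eta\eta}$ are evaluated along $(\tau,\eta(\tau))$.

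Since $P=0$, the Hessian of $P/\Psi_\eta=\eta_{uv}+G$ equals $B/\Psi_\eta$ on the hyperplane $T=\ker dP$. This hyperplane projects isomorphically onto the first three coordinates. So $n_+$ is the number of positive eigenvalues of $B$ on $T$.

Now $B(h,h)$ equals $2\Psi_{\eta\eta}(hh_{uv}+h_uh_v)$ plus $h$ times a linear form in $(h,h_u,h_v)$. It therefore has signature $(2,2)$. The hyperplane $T$ is the $B$-orthogonal complement of the direction $n=\Psi_\eta/\Psi_{\eta\eta}$. Using $C_{uv}=0$,

$$
B(n,n)=\partial_u\partial_v\big(\Psi_\eta^2/\Psi_{\eta\eta}\big)=\partial_u\partial_v\big[(-\ell_c/\ell_{cc})\{\tau,C(\tau)\}\big]=\Lambda.
$$

For a form of signature $(2,2)$, the complement of a negative vector has two positive eigenvalues. The complement of a positive or nonzero null vector has one. ∎

**Lemma A.2.** *Let $f$ be $C^2$ near $\mathcal Z$, with a Hessian that has at most $k$ positive eigenvalues at each point of $\mathcal Z$. If $f\ge0$ on $\mathcal Z^{(k)}$, then $f\ge0$ on $\mathcal Z$.*

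*Proof.* A minimizer of $f(z)-\varepsilon|z|^2$ over $\mathcal Z$ lies in the relative interior of some face. The Hessian of $f$ is positive definite along that face, so the face has dimension at most $k$. Let $\varepsilon\downarrow0$. ∎

### A.7 Proof of Theorem 7(i)

The range of $\ell(\tau,\cdot)$ is an interval, and the vertices are compatible. Hence $C_z=\Psi(\tau,\eta_z)$ is defined for all $z\in\mathcal Z$, and $W<C_z<M$ on $\mathbb D$. If $k=0$, then $C_z$ is affine in $z$ and the result follows from the convexity of the set of copulas. Suppose $k\ge1$.

Choose $p+1$ affinely independent vertices. Each $\gamma_j$ is a linear combination of the predictors at these vertices, so it is locally Lipschitz.

*First derivatives.* At a point where $\gamma$ is differentiable,

$$
\frac{\partial_uC_z}{\Psi_\eta}=\partial_u\eta_z+\frac{\Psi_u}{\Psi_\eta},\qquad \frac{1-\partial_uC_z}{\Psi_\eta}=-\partial_u\eta_z+\frac{1-\Psi_u}{\Psi_\eta}.
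$$

Each right side is an affine function of $z$ plus a smooth function of the scalar $\eta_z(\tau)$. Its Hessian in $z$ has rank at most one. Lemma A.2 gives $0\le\partial_uC_z\le1$ for all $z\in\mathcal Z$, and the same holds for $\partial_vC_z$.

On a diagonal segment, the same argument gives $0\le dC_z(t,t)/dt\le2$ from compatibility on the edges. With Proposition 1(ii), this finishes the diagonal case.

*A chain rule.* Suppose $f$ is locally Lipschitz and the distribution $\partial_u\partial_vf$ is a locally finite signed measure. Then, for any $\Gamma$ smooth near the graph of $f$,

$$
\partial_u\partial_v\Gamma(\tau,f)=\Gamma_f\,\partial_u\partial_vf+(\Gamma_{uv}+\Gamma_{uf}f_v+\Gamma_{vf}f_u+\Gamma_{ff}f_uf_v)\,d\tau.
$$

To see this, mollify $f$. The mollified functions converge locally uniformly, and their gradients converge boundedly almost everywhere. Their mixed derivatives converge weakly with locally bounded mass. Each term therefore passes to the limit.

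*The mixed derivative.* Applying the chain rule to the copulas at the chosen vertices shows that each $\partial_u\partial_v\gamma_j$ is a locally finite signed measure in the interior of $\mathbb D$. Applying it to $\Psi$ shows that (6) holds for every $z\in\mathcal Z$ as an identity of measures.

The singular part of $\mathcal F[\eta_z]$ is affine in $z$ and nonnegative at the vertices. It is therefore nonnegative on $\mathcal Z$.

The absolutely continuous part has density

$$
f_\tau(z)=m_0(\tau)+\sum_{j=1}^pz_jm_j(\tau)+G(\tau,\eta_z,\partial_u\eta_z,\partial_v\eta_z),
$$

where $m_j$ is the density of the absolutely continuous part of $\partial_u\partial_v\gamma_j$. For almost every $\tau$, the function $f_\tau$ is nonnegative on a countable dense subset of $\mathcal Z^{(k)}$, and hence on all of $\mathcal Z^{(k)}$.

The last three arguments of $G$ are affine in $z$, and they correspond to $\alpha_1,\alpha_2\in[0,1]$ by the bounds on the first derivatives. By Lemma A.1 and the definition of the index, the Hessian of $f_\tau$ has at most $k$ positive eigenvalues on $\mathcal Z$. Lemma A.2 gives $f_\tau\ge0$ on $\mathcal Z$. Thus every $C_z$ is 2-increasing, and Proposition 1(i) applies. ∎

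### A.8 Proof of Theorem 7(ii)

We build a copula whose density has a sequence of isolated zeros. Each zero is then used to exclude one open set of covariate values.

*Step 1: a baseline copula.* By Lemma A.1 and continuity, choose an interior point $\tau^*=(u^*,v^*)$ of $\mathbb D$, a value $c$, and $\alpha_1,\alpha_2\in(0,1)$ at which $n_+\ge k$. For a smooth function $0\le w\le1$, put

$$
F(u,v)=c+\alpha_1(u-u^*)+\alpha_2(v-v^*)+\int_{u^*}^u\!\int_{v^*}^v w.
$$

Let $N\subset\mathbb D$ be a small closed square centered at $\tau^*$. If $N$ is small enough, then for every such $w$ we have on $N$ that $W<F<M$, that $0<F_u,F_v<1$, and that $n_+\ge k$ at $(\tau,F,F_u,F_v)$.

Let $N'$ be the concentric square of half the size. Choose disjoint closed discs $B_j\subset N'\setminus\{\tau^*\}$, with centers $\tau_j$, that shrink to $\tau^*$. Choose $w$ to vanish exactly at $\tau^*$ and the $\tau_j$, with $w\ge\kappa_j|\tau-\tau_j|^2$ on $B_j$ for some $\kappa_j>0$. Such a $w$ is obtained from any nonnegative smooth function with this zero set by adding rapidly decreasing bump multiples of $|\tau-\tau_j|^2$ and rescaling.

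Extend $F$ from $N$ to a copula $\tilde C$ by the bilinear interpolation of A.1. Its density is positive near the four corners. To smooth it, extend $\tilde C-uv$ to be odd and 2-periodic in each variable, convolve with a product of even mollifiers, and add back $uv$. This yields smooth copulas $\tilde C_n$ that converge to $F$, with all derivatives, on compact subsets of the interior of $N$.

Let $\chi$ be a smooth cutoff supported in the interior of $N$ and equal to 1 near $N'$. Set $C^0=\chi F+(1-\chi)\tilde C_n$. On the support of $\nabla\chi$, the mixed derivative of $C^0$ converges uniformly to $w>0$. So for large $n$, $C^0$ is a smooth copula equal to $F$ on $N'$. Its density is positive near the corners, so $W<C^0<M$ on $(0,1)^2$.

Put $a=\ell(\tau,C^0)$. By (6), $\mathcal F[a]$ vanishes at $\tau_j$ and is at least a positive multiple of $|\tau-\tau_j|^2$ on $B_j$.

*Step 2: the sets to be excluded.* Let $z^*\in\mathcal Z^{(k)}\setminus S$, and take a face of dimension at most $k$ containing it. Choose an affine function $y_0$ that is nonnegative on $\mathcal Z$ and vanishes there exactly on this face. Choose affine functions $y_1,\ldots,y_k$ whose only common zero on the face is $z^*$. Then

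$$
m(z)=y_0(z)+\sum_{i=1}^ky_i(z)^2
$$

is nonnegative on $\mathcal Z$ and vanishes there only at $z^*$. Choose $\mu>0$ with $m\ge3\mu$ on $S$, and let $U=\{z\in\mathcal Z:m(z)<\mu\}$. Countably many such relatively open sets $U_j$ cover $\mathcal Z^{(k)}\setminus S$. Assign $U_j$ to the disc $B_j$.

*Step 3: one perturbation.* Fix $j$ and write $x=(x_1,x_2)=\tau-\tau_j$. Let $\mathcal L$ be the linearization of $\mathcal F$ at $a$. It equals $\partial_u\partial_v$ plus terms of order at most one.

Since $n_+\ge k$, there are affine functions $f_1,\ldots,f_k$ of $x$ whose triples $(f_i,\partial_uf_i,\partial_vf_i)$ at $\tau_j$ are orthonormal for half the Hessian of $G$. Add multiples of $x_1x_2$, $x_1^2x_2$ and $x_1x_2^2$ to each $f_i$ so that $\mathcal Lf_i=O(|x|^2)$. This is possible because $\mathcal L$ sends these monomials to $1+O(|x|)$, $2x_1+O(|x|^2)$ and $2x_2+O(|x|^2)$. The triples at $\tau_j$ are unchanged.

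With a smooth cutoff $\chi_j$ supported in the interior of $B_j$ and equal to 1 near $\tau_j$, define

$$
h^{(j)}_z=\chi_j\Big[\varepsilon\sum_{i=1}^ky_i(z)f_i+\varepsilon^2\{y_0(z)-2\mu\}x_1x_2\Big].
$$

This is affine in $z$. Taylor's formula gives, uniformly on $B_j\times\mathcal Z$,

$$
\mathcal F[a+h^{(j)}_z]=\mathcal F[a]+\varepsilon^2\{m(z)-2\mu\}+O(\varepsilon|x|^2+\varepsilon^2|x|+\varepsilon^3).
$$

For $z\in S$, the right side is at least

$$
(\kappa-A\varepsilon)|x|^2-A\varepsilon^2|x|+\mu\varepsilon^2-A\varepsilon^3
$$

for some constants $\kappa,A>0$. Minimizing over $|x|$ gives $\mu\varepsilon^2-O(\varepsilon^3)$, which is positive for small $\varepsilon$. For $z\in U_j$ and $x=0$, the right side is at most $-\mu\varepsilon^2+A\varepsilon^3$, which is negative for small $\varepsilon$.

*Step 4: summation.* Choose each $\varepsilon=\varepsilon_j$ small enough for Step 3 and for two further requirements, for all $z\in\mathcal Z$: $a+h_z^{(j)}$ stays in the range of the link, and $\|h_z^{(j)}\|_{C^j}\le2^{-j}$. Then

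$$
\eta_z=a+\sum_jh^{(j)}_z
$$

has the form (1) with smooth $\gamma$.

The function $\Psi(\tau,\eta_z)$ agrees with $C^0$ outside $N'$. For $z\in S$, its mixed derivative is nonnegative everywhere, so it is a copula. For $z\in U_j$, its mixed derivative is negative at $\tau_j$, so $z\notin V(\gamma)$. This proves (ii) for rectangles.

*The diagonal.* For the Fisher link, $\delta(t)=t^2+t(1-t)\tanh\eta(t)$. Hence $\delta'=\Psi_\eta\{\eta'+G(t,\eta)\}$ with

$$
G(t,\eta)=\frac{2t\cosh^2\eta+(1-2t)\sinh\eta\cosh\eta}{t(1-t)},\qquad G_{\eta\eta}(t,0)=\frac4{1-t}>0.
$$

Take an interior point $t^*$ of $I$. On a small interval around it, put $\delta^0(t)=(t^*)^2+\int_{t^*}^tw$, with $w$ chosen as in Step 1 in one variable. Then $G_{\eta\eta}>0$ along the corresponding predictor on this interval. Extend $\delta^0$ linearly to $\delta^0(0)=0$ and $\delta^0(1)=1$, and round off the two corners. The result is smooth, has derivative in $[0,2)$, and lies strictly between the bounds of Proposition 1(ii) on $(0,1)$.

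Steps 2–4 now apply with $k=1$ and intervals in place of discs. The monomial $x$ replaces $x_1x_2$, and $x^2$ replaces the two cubic monomials. The constraint $\delta'\le2$ is preserved by small perturbations, since $(\delta^0)'\le1$ where they are made. Proposition 1(ii) completes the proof. ∎

## References

Bartlett, A. C., Hollot, C. V. and Huang, L. (1988). Root locations of an entire polytope of polynomials: it suffices to check the edges. *Mathematics of Control, Signals and Systems* 1, 61–71.

Bergsma, W. P. and Rudas, T. (2002). Marginal models for categorical data. *Annals of Statistics* 30, 140–159.

Bondell, H. D., Reich, B. J. and Wang, H. (2010). Noncrossing quantile regression curve estimation. *Biometrika* 97, 825–838.

Chernozhukov, V., Fernández-Val, I., Meier, J., van Vuuren, A. and Vella, F. (2025). Bivariate distribution regression; theory, estimation and an application to intergenerational mobility. arXiv:2508.12716.

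Ćmiel, B. and Ledwina, T. (2020). Validation of association. *Insurance: Mathematics and Economics* 91, 55–67. arXiv:1904.06519.

Dale, J. R. (1986). Global cross-ratio models for bivariate, discrete, ordered responses. *Biometrics* 42, 909–917.

Enea, M. and Lovison, G. (2014). A penalized approach to the bivariate logistic regression model for the association between ordinal responses. arXiv:1407.1751.

Fredricks, G. A. and Nelsen, R. B. (1997). Copulas constructed from diagonal sections. In *Distributions with Given Marginals and Moment Problems*. Kluwer.

Ledwina, T. (2015). Visualizing association structure in bivariate copulas using new dependence function. In *Stochastic Models, Statistics and Their Applications*. Springer.

Li, R., Cheng, Y. and Fine, J. P. (2014). Quantile association regression models. *Journal of the American Statistical Association* 109, 230–242.

Nelsen, R. B. (2006). *An Introduction to Copulas*, 2nd edition. Springer.

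Plackett, R. L. (1965). A class of bivariate distributions. *Journal of the American Statistical Association* 60, 516–522.

Qaqish, B. F. and Ivanova, A. (2006). Multivariate logistic models. *Biometrika* 93, 1011–1017.

Yang, Y. and Tokdar, S. T. (2017). Joint estimation of quantile planes over arbitrary predictor spaces. *Journal of the American Statistical Association* 112, 1107–1120.

Zhang, F. and Peng, H. (2026). Statistical inference for quantile correlation regression with bivariate outcomes. arXiv:2610.41126.
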